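# Normal means without moments: the regret of the deconvolution path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the normal means estimates obtained by inserting the $\ell_1$ deconvolution path of Madrid-Padilla, Polson and Scott into Tweedie's formula. The means are i.i.d. The path is taken in its unbinned variational form and is minimized globally, up to an additive constant. Its penalty $J$ is the total variation of the score of the mixing density, with two boundary terms included. For every mixing distribution, we prove an oracle inequality for the total regret at each penalty level $1\le\tau\le n$. Over the densities whose penalty is below a sufficiently large constant, we show that the minimax total regret is $n^{1/3}$ with no tail condition and $n^{1/(p+3)}$ under a weak $p$th moment bound, both up to logarithmic factors. A sample-splitting choice of $\tau$ attains all of these rates. On the same classes, the Kiefer–Wolfowitz rule has worst-case regret of order at least $n$ and $n^{1/(p+1)}$. The gap persists at fixed priors: for Cauchy means, the Kiefer–Wolfowitz regret is of order at least $\sqrt n$, while that of the path is at most $n^{1/4}$ times a power of $\log n$.

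## 1 Normal means in mixture models

### 1.1 Introduction

Consider data from the Gaussian location mixture

$$y_i=\mu_i+Z_i,\qquad \mu_i\overset{\text{i.i.d.}}{\sim}G_0,\qquad Z_i\overset{\text{i.i.d.}}{\sim}N(0,1),\qquad i=1,\dots,n,$$

where the errors are independent of the means and $G_0$ is unknown. Let $\phi$ be the standard normal density, $m_0=\phi*G_0$ the marginal density, and $s_0=m_0'/m_0$ its score. By Tweedie's formula, the Bayes estimate of $\mu_i$ is $y_i+s_0(y_i)$. The *total regret* of an estimator $\hat\mu$ is its excess risk over this rule under summed squared error:

$$R_n(\hat\mu,G_0)=\sum_{i=1}^n E\{\hat\mu_i-y_i-s_0(y_i)\}^2 .$$

The standard approach replaces $G_0$ by the nonparametric maximum likelihood estimator of Kiefer and Wolfowitz (1956), abbreviated KW. Madrid-Padilla, Polson and Scott (2015) instead penalize the roughness of the log mixing density, which gives a path of estimates indexed by a penalty level $\tau$. In their simulations the path usually estimates the means a little better than KW. Their theory establishes consistency of a sieve version and gives no rates. Since KW has nearly optimal regret for light-tailed priors, one might expect smoothing to make little difference for this task.

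We show that smoothing changes the exponent of the regret. Our results concern global near-minimizers of the unbinned problem, with the penalty $J$ defined in (1) below. If $G_0$ has a density $f_0$ with $J(f_0)<\infty$ and $1\le\tau\le n$, our main theorem bounds the regret, up to logarithmic factors, by

$$1+\tau J(f_0)+\big(\text{expected number of occupied unit bins in a sample of size } n/\tau^2\big).$$

For a general $G_0$, an approximation error is added. The table gives the consequences. Here $t$ is a sufficiently large constant, and logarithmic factors are omitted in the middle column.

| Mixing distribution | Path, with suitable $\tau$ | KW, at least |
|---|---|---|
| Worst case over $J\le t$, no tail condition | $n^{1/3}$ (minimax) | $n$ |
| Worst case over $J\le t$, weak $p$th moment bounded | $n^{1/(p+3)}$ (minimax) | $n^{1/(p+1)}$ |
| Student's $t$, $p$ degrees of freedom | at most $n^{1/(p+3)}$ | $n^{1/(p+1)}$ |
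| Point mass mixed with a Cauchy | at most $n^{1/3}$ | $n^{1/2}$ |

In the first row, the regret per observation is of order $n^{-2/3}$ up to logarithms for the path, while for KW it does not tend to zero.

## 2 Connections with previous work

We begin with Jiang and Zhang (2009). Their bounds for the KW rule are polylogarithmic for light tails, and of order $n^{1/(p+1)}$ up to logarithms under a weak $p$th moment condition. Polyanskiy and Wu (2021) gave lower bounds for bounded and subgaussian priors, and Chen and Wu (2026) found the sharp rate in the bounded case. These upper bounds first control the Hellinger error of the marginal density and then convert it to regret. The kernel rule of Zhang (1997) has a bound that needs no moments. It trades a truncated Fisher information against a variance term, and on our classes that tradeoff stops at about $\sqrt n$.

Smooth estimates of the prior were advocated by Efron (2016). Kim and Sen (2026) showed that a Gaussian-smoothed KW estimator keeps nearly parametric denoising rates under light-tail conditions. For direct density estimation, the total variation of the score was used as a penalty by Koenker and Mizera (2007).

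The closest result is that of Ki, Kim and Guntuboyina (2026), who constrain the positive variation of the score of the observed density. Assuming more than two moments, they obtain squared Hellinger error $n^{-4/5}$ up to a logarithm. They note that this improves on the available upper bound for KW at some heavy-tailed mixtures. They also show that uniform consistency in their problem fails without further restrictions. Our results concern regret, for which no tail restriction is needed, and they include a lower bound for KW itself.

Several of our tools are borrowed. The unnormalized form of the likelihood is due to Silverman (1982). Keeping the denominator of Tweedie's formula away from zero follows Zhang (1997) and Jiang and Zhang (2009). Chen and Wu (2026) used polynomial approximation to compare regret with Hellinger distance, and Step 2 of our main proof is a crude local version of that idea. Our validation criterion is that of Hyvärinen (2005); see Ghosh et al. (2025) for its use in empirical Bayes. The iteration in Step 7 is the hole-filling device of Widman (1971) from elliptic regularity theory.

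## 3 The deconvolution path

### 3.1 Overview of approach

Let $\mathcal P$ be the set of probability densities $f=e^g$ on $\mathbb R$ for which $g$ is locally absolutely continuous and the score $g'$ has bounded variation. For $f\in\mathcal P$, put $m_f=\phi*f$, $s_f=m_f'/m_f$, and

$$J(f)=\mathrm{TV}(g')+|g'(-\infty)|+|g'(+\infty)|. \tag{1}$$

Let $\hat f_\tau\in\mathcal P$ be any measurable choice that comes within 1 of the infimum in

$$\underset{f\in\mathcal P}{\text{minimize}}\quad-\sum_{i=1}^n\log m_f(y_i)+\frac\tau2J(f). \tag{2}$$

The estimate of the means is $\hat\mu_{\tau,i}=y_i+s_{\hat f_\tau}(y_i)$.

Apart from the two boundary terms in (1), this is the variational form of the L1-D estimator of Madrid-Padilla, Polson and Scott (2015) with $k=1$, the order used in their simulations. The boundary terms treat the score as returning to zero at $\pm\infty$. Since $\mathrm{TV}(g')\le J(f)\le2\,\mathrm{TV}(g')$, they alter the smoothness classes by at most a factor of two. They do alter the estimator, and our proof uses them.

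### 3.2 Model selection

To choose $\tau$, split the data into three folds whose sizes differ by at most one.

1. On the first fold, of size $n_1$, compute $\hat f_\tau$ for the values $\tau=1,2,4,\dots$ not exceeding $n_1$. Set $\hat S_\tau=m_{\hat f_\tau}'/(m_{\hat f_\tau}+n_1^{-11})$.
2. Let $\hat\tau$ minimize the average of $\hat S_\tau^2+2\hat S_\tau'$ over the second fold.
3. On the third fold, estimate $\mu_i$ by $y_i+\hat S_{\hat\tau}(y_i)$.

Rotating the folds cyclically gives an estimate $\hat\mu_{\rm cv}$ of all the means.

### 3.3 A toy example

The following heuristic explains the form of the bound. Suppose the prior is flat over a long region, with $\kappa$ observations per unit length. A tent of height $a$ and width $L$ in $\log f$ gains about $a\sqrt{\kappa L}$ in log-likelihood from noise, and costs about $\tau a/L$ in penalty. Noise is therefore fitted only when $\kappa L^3\gtrsim\tau^2$, and the fitted slope $(\kappa L^3)^{-1/2}$ is then at most about $1/\tau$. Each observation contributes $\tau^{-2}$ to the regret. Convolution with $\phi$ suppresses widths below one, so a unit bin contributes about $\min(1,\kappa/\tau^2)$.

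A fitted tent adds about 1 to $n$ times the squared Hellinger error, whatever its width, but only $L^{-2}$ to the regret. A global Hellinger bound cannot see this difference. We therefore prove a separate bound in each part of the line.

## 4 Theoretical properties

**Assumptions and definitions.** Unless stated otherwise, $G_0$ is an arbitrary probability measure on $\mathbb R$. Define

$$D(x)=\sum_{j\in\mathbb Z}\min\{1,\ x\,P(j\le y_1<j+1)\}.$$

For integer $x$, this is within a constant factor of the expected number of occupied unit bins in a sample of size $x$. For $f\in\mathcal P$, define the approximation error

$$A_n(f)=n\int(\sqrt{m_f}-\sqrt{m_0})^2+n\int(s_f-s_0)^2m_0 .$$

The second term is the regret of the Bayes rule for $f$. Both terms vanish if $G_0$ has density $f$. Finally, let

$$V_n(\tau)=1+D(n/\tau^2)+\inf_{f\in\mathcal P}\{\tau J(f)+A_n(f)\}.$$

Our main result bounds the regret along the path.

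**Theorem 1.** *There are absolute constants $c$ and $n_0$ such that, for every $G_0$, every $n\ge n_0$ and every $\tau\in[1,n]$,*

$$R_n(\hat\mu_\tau,G_0)\le(\log n)^c\,V_n(\tau).$$

The rule of Section 3.2 attains the best of these bounds.

**Theorem 2.** *There are absolute constants $c$ and $n_0$ such that, for every $G_0$ and every $n\ge n_0$,*

$$R_n(\hat\mu_{\rm cv},G_0)\le(\log n)^c\inf_{1\le\tau\le n}V_n(\tau).$$

Next we show that the resulting exponents are optimal. For $p\ge0$, let

$$\mathcal P_p(t)=\Big\{f\in\mathcal P:\ J(f)\le t,\ \int_{|\mu|>x}f\le x^{-p}\text{ for all }x\ge1\Big\}.$$

When $p=0$ the tail condition is vacuous.

**Theorem 3.** *Fix $p\ge0$. There are positive constants $t_p,c_p,C_p$ such that, for $n\ge n_0$ and $t_p\le t\le n^{1/(p+1)}$,*

$$c_p(nt^2)^{\frac1{p+3}}\le\inf_{\hat\mu}\sup_{f_0\in\mathcal P_p(t)}R_n(\hat\mu,f_0)\le C_p(\log n)^c(nt^2)^{\frac1{p+3}}.$$

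*The upper bound is attained by $\hat\mu_\tau$ with $\tau=(n/t^{p+1})^{1/(p+3)}$. It is also attained by $\hat\mu_{\rm cv}$, which uses neither $p$ nor $t$.*

The last result concerns the Bayes rule $\hat\mu_{\rm KW}$ computed from the exact, unrestricted KW estimator.

**Theorem 4.** *For each $b>0$ there are $c_b>0$ and $n_b$ such that, if $\sup|s_0|\le b$ and $n\ge n_b$, then*

$$R_n(\hat\mu_{\rm KW},G_0)\ge c_b\int_{\{nm_0\le1\}}(nm_0)^2 .$$

*Consequently, for $p\ge0$, $t\ge t_p$ and large $n$, the worst-case regret of $\hat\mu_{\rm KW}$ over $\mathcal P_p(t)$ is at least $c_p'\,n^{1/(p+1)}$, where $c_p'>0$.*

The reason is that KW shrinks an isolated pair of nearby observations to almost the same point. Under a smooth prior, such pairs arise by chance.

## 5 Examples

In this section $G_0$ is fixed, and constants may depend on it. Each upper bound also holds for $\hat\mu_{\rm cv}$, by Theorem 2.

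### 5.1 Student priors

With $p>0$ degrees of freedom, the score $-(p+1)\mu/(p+\mu^2)$ has bounded variation, so $J(f_0)<\infty$ and $s_0$ is bounded. Also $m_0(y)\asymp(1+|y|)^{-p-1}$, so $D(x)\asymp x^{1/(p+1)}$ for $x\ge1$. Theorem 1 with $\tau=n^{1/(p+3)}$ bounds the regret by $n^{1/(p+3)}$ up to logarithms. Theorem 4 gives a lower bound of order $n^{1/(p+1)}$ for KW.

### 5.2 A spike and a Cauchy slab

Let $G_0$ mix a point mass at zero with a Cauchy distribution, both with positive weight. Obtain $f$ by replacing the point mass with the Laplace density $l_h$ of scale $h\le1/2$. Then $J(f)=O(1/h)$, by (4) in the supplement.

The function $\phi*l_h-\phi=h^2\phi''*l_h$ and its derivative are $O(h^2e^{-|y|})$. Both $m_0$ and $m_f$ are at least a constant times $(1+y^2)^{-1}$, and $s_0$ is bounded. Hence $A_n(f)=O(nh^4)$. Taking $\tau=1/h=n^{1/6}$ bounds the regret by $n^{1/3}$ up to logarithms. Theorem 4 gives order at least $\sqrt n$ for KW.

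### 5.3 Finite normal mixtures

These are the priors simulated by Madrid-Padilla, Polson and Scott (2015). Their scores have infinite variation. Obtain $f$ by continuing $\log f_0$ linearly beyond $\pm C\sqrt{\log n}$ and renormalizing, with $C$ so large that $\|f-f_0\|_1\le n^{-4}$. Since $(\log f_0)''$ is bounded below, (3) in the supplement gives $J(f)=O(\sqrt{\log n})$.

The identity $m_0(s_f-s_0)=s_f(m_0-m_f)+m_f'-m_0'$ gives $\int|s_f-s_0|m_0=O(n^{-4}\sqrt{\log n})$. Also $\int|s_f-s_0|^3m_0=O(\log^{3/2}n)$, so $A_n(f)=O(1)$ by Cauchy–Schwarz. As $D(n)=O(\sqrt{\log n})$, the regret at $\tau=1$ is polylogarithmic, as it is for KW.

## 6 Discussion

A bound on the variation of the prior's score can take the place of a tail condition in the normal means problem. Under such a bound, penalized deconvolution is minimax up to logarithms, and unpenalized maximum likelihood loses a power of $n$.

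Several questions remain. We have not optimized the power of $\log n$, and we do not claim that the upper bounds in Section 5 are sharp at those particular priors. Problem (2) is not convex, and our results do not say that a given algorithm finds a global near-minimizer. We have also not treated binned counts, the penalty without boundary terms, or the $\ell_2$ and higher-order penalties.

## A Technical supplement

### A.1 Notation and properties of the penalty

Write $\ell=\log n$. In A.2 and A.3, $n$ exceeds an absolute constant, and $C$ denotes absolute constants that may change from line to line. We write

$$a\lesssim b\ \text{ for }\ a\le Cb,\qquad a\preceq b\ \text{ for }\ a\le C\ell^Cb.$$

The symbol $\varepsilon$ denotes a *negligible* error. This means an error $O(n^{-A})$, where $A$ can be made as large as needed by enlarging the constants in the quantities $r$, $d$ and $R$ defined below. We identify densities with measures. For an interval $I$, $xI$ is the concentric interval $x$ times as long, and $\|u\|_I^2=|I|^{-1}\int_Iu^2$.

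Let $F$ be a positive function whose score has bounded variation. Define the measure $T_F=|(\log F)''|$, and let $K(F)$ be the total mass of the negative part of $(\log F)''$. For $f=e^g\in\mathcal P$, integrability forces $g'(-\infty)\ge0\ge g'(+\infty)$. Therefore

$$J(f)=2K(f),\qquad|g'|\le K(f),\qquad f\le K(f)/2. \tag{3}$$

The last inequality follows by integrating $f(x+z)\ge f(x)e^{-K(f)|z|}$ over $z$. A Laplace density of scale $h$ has $K=2/h$. We also have

$$K(F_1+F_2)\le K(F_1)+K(F_2),\qquad K(\phi*f)\le K(f). \tag{4}$$

For the first inequality, put $F_i=e^{g_i}$ and $\pi=F_1/(F_1+F_2)$, and note that

$$(\log(F_1+F_2))''=\pi g_1''+(1-\pi)g_2''+\pi(1-\pi)(g_1'-g_2')^2.$$

For the second, $s_f(y)$ is the posterior mean of $g'(\mu)$. Write $g'$ as a nondecreasing function minus a nondecreasing function of total increase $K(f)$. The posteriors have monotone likelihood ratio in $y$. Hence the posterior mean of a nondecreasing function is nondecreasing in $y$, and its total increase is no larger.

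### A.2 Proof of Theorem 1

Fix a comparison density $f_*\in\mathcal P$, and assume until Step 8 that $K(f_*)\le n$. Put

$$\nu=nm_0,\qquad\nu_*=nm_{f_*},\qquad\hat\nu=nm_{\hat f_\tau},\qquad B(I)=\int_I(\sqrt\nu-\sqrt{\nu_*})^2.$$

Then $\nu(I)\le2\nu_*(I)+2B(I)$. Let $N(I)$ be the number of observations in $I$.

The plan is to replace the fit by $f_*$ on an interval, and to bound the cost of doing so by the error of the fit near the two endpoints. Steps 1–6 prepare this comparison. Step 7 applies it to nested intervals, and Step 8 sums the resulting local bounds.

**Step 1. Adding a floor.** On positive multiples of members of $\mathcal P$, define

$$\Phi(\lambda)=\int\lambda-\sum_i\log(\phi*\lambda)(y_i)+\tau K(\lambda).$$

The map $x\mapsto\Phi(xf)$ is minimized at $x=n$. Thus $\hat\lambda=n\hat f_\tau$ is within 1 of $\inf\Phi$.

Let $b_i$ be the Laplace density with center $y_i$ and scale $n$. Then $\tau K(b_i)\le2$ and $(\phi*b_i)(y_i)\ge1/(4n)$. Comparing $\hat\lambda$ with $\hat\lambda+b_i$ and using (4) gives $\log\{1+1/(4n\hat\nu(y_i))\}\le4$. Moreover, $\Phi(\sum_ib_i)\le3n+n\log(4n)$, while $\Phi(\hat\lambda)\ge\tau K(\hat\lambda)-n\ell$. Hence

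$$\hat\nu(y_i)\gtrsim1/n\ \text{ for all }i,\qquad K(\hat\lambda)\lesssim n\ell. \tag{5}$$

Let $\rho=n^{-10}$. Call $F$ *admissible* if $\rho\le F\le n^3$ and $T_F(\mathbb R)\le n^2$. The score of such an $F$ vanishes at $\pm\infty$, so it is bounded by $n^2$, and $K(F)=T_F(\mathbb R)/2$. By (3)–(5), the functions

$$\hat F=\hat\lambda+\rho,\qquad F_*=nf_*+\rho$$

are admissible. Write $\hat T$ and $T_*$ for their measures $T_F$.

Suppose that an admissible $\tilde F$ equals $\hat F$ outside a closed interval $Q$ of length at most $n^2$. We claim that

$$\int(\hat F-\tilde F)-\sum_i\log\frac{\phi*\hat F}{\phi*\tilde F}(y_i)+\frac\tau2\{\hat T(Q)-T_{\tilde F}(Q)\}\le2. \tag{6}$$

To see this, let $X$ be the set of points within distance $n$ of $Q$ or of an observation, and put $h(x)=\rho\exp\{-\mathrm{dist}(x,X)/n^3\}$. Then $\int h\lesssim\rho n^4$ and $K(h)\le2(n+1)/n^3$. By (4), $\hat\lambda+h$ is within $1+o(1)$ of $\inf\Phi$.

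Compare it with $\hat\lambda+h+\tilde F-\hat F$. On $X$ these two functions equal $\hat F$ and $\tilde F$. At each observation, $0\le\phi*(\rho-h)\le2\rho e^{-n^2/2}$. So the difference of their $\Phi$ values is the left side of (6), up to a negligible error. This proves (6).

**Step 2. Local analyticity.** For admissible $F$, write

$$M=\phi*F,\quad S=M'/M,\quad u=\log(M/M_*),\quad v=\log(F/F_*),\quad H(I)=\int_I(\sqrt M-\sqrt{M_*})^2,$$

where $M_*=\phi*F_*=\nu_*+\rho$. Hats, tildes and stars indicate $F=\hat F$, $\tilde F$ and $F_*$. Note that $|u|,|v|\le13\ell$.

Let $E_y$ denote expectation under the posterior density $F(\mu)\phi(y-\mu)/M(y)$. This density is at most $n^{13}\phi(y-\mu)$. It therefore has negligible mass outside $[y-r,y+r]$, where $r=C\sqrt\ell$, and $E_ye^{|\mu-y|/\sqrt\ell}\lesssim1$.

Let $\delta$ be the power of two in $(1/(2\ell),1/\ell]$. For complex $z$ with $|z|\le4\delta$,

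$$M(y+z)/M(y)=E_y\,e^{z(\mu-y)-z^2/2}=1+O(\ell^{-1/2}).$$

Thus $\log M$ is analytic on this disc. Together with Cauchy's estimates, this gives

$$|\log M(y+z)-\log M(y)|\le1\quad(|z|\le4\delta),\qquad|S|+|S'|\preceq1. \tag{7}$$

Call the dyadic intervals of length $\delta$ *windows*, and let $\eta=\ell^{-3}$. For a window $W$, a point $y\in W$, and a complex $z$ within distance $\eta$ of $W$, we claim that

$$|u(z)|+|u'(y)|\preceq\|u\|_W+\varepsilon,\qquad|u''(y)|\preceq\|u'\|_W+\varepsilon. \tag{8}$$

Let $P$ be the Taylor polynomial of $u$ of degree $d=\lceil C\ell\rceil$ at the midpoint of $W$. By (7), it approximates $u$ with negligible error on the disc of radius $2\delta$. Rescale $W$ to $[-1,1]$ and expand $P$ in Legendre polynomials $P_k$. These satisfy $|P_k(x)|\le\max_\pm|x\pm\sqrt{x^2-1}|^k$ for complex $x$. At the points in question and for $k\le d$, this is at most $\exp(Cd\sqrt{\eta/\delta})\lesssim1$. Cauchy–Schwarz now gives $|P(z)|\lesssim d\|P\|_W$, which bounds $u(z)$. Cauchy's estimate bounds $u'(y)$. The same argument applied to $u'$ gives the second claim.

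Finally, $u^2\lesssim\ell^2(e^{u/2}-1)^2$, and $M_*$ varies by a bounded factor on a window. Hence

$$\int_Iu^2M_*\preceq H(I),\qquad M_*(W)\|u\|_W^2\preceq H(W),\qquad\nu(W)\|u\|_W^2\preceq H(W)+B(W). \tag{9}$$

**Step 3. A partition of the line.** Let $L_0$ be the power of two in $[\ell^6,2\ell^6)$. Call a half-open dyadic interval $I$ *light* if

$$|I|^2\{\nu(3I)+1\}\ell^4\le\tau^2.$$

The *long cells* are the maximal light intervals of length greater than $L_0$. The *short cells* are the dyadic intervals of length $L_0$ that are not contained in a long cell. The cells form a deterministic partition of $\mathbb R$, and their lengths lie in $[L_0,n]$. Number them consecutively as $I_j$, $j\in\mathbb Z$.

If $I$ is light and $I'$ is an adjacent dyadic interval of half its length, then $3I'\subset3I$, so $I'$ is light. The lengths of neighboring cells therefore differ by a factor of at most two, and $2I_j\subset I_{j-1}\cup I_j\cup I_{j+1}$.

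The dyadic parent of a cell $I$ of length $L$ is not light, and its triple lies in $7I$. Thus

$$\tau^2/L^2\preceq1+\nu(7I)\lesssim1+B(7I)+\nu_*(7I). \tag{10}$$

For each cell, define

$$\sigma_I=1+\tau T_*(30\ell I)+B(7I),$$

and write $\sigma_j=\sigma_{I_j}$. There are $O(\ell)$ possible cell lengths. For each length, a point lies in $O(\ell)$ of the intervals $30\ell I$. Since $T_*(\mathbb R)\le J(f_*)$ by (3) and (4), we get

$$\sum_j(\sigma_j-1)\preceq\tau J(f_*)+A_n(f_*). \tag{11}$$

**Step 4. Uniform bounds on a cell.** For every admissible $F$ and every cell $I$ of length $L$, we show that

$$\frac\tau L\Big(\sup_I|u|+\sup_I|v|+L\sup_I|u'|\Big)\le C\tau T_F(2I)+C\ell^C\big(\sigma_I+\sqrt{H(I)}\big). \tag{12}$$

It matters that the first term on the right carries no logarithm.

Put $\kappa=T_F(2I)+T_*(2I)+\varepsilon$. On $2I$, the function $v'$ stays within $\kappa$ of its value $\beta$ at some fixed point. Since $S(y)=E_y(\log F)'(\mu)$, and likewise for $S_*$, the function $u'$ also stays within $\kappa$ of $\beta$ on $I$. Thus $u$ is within $L\kappa$ of an affine function of slope $\beta$ on $I$, and

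$$\sup_I|u|+L|\beta|\lesssim\|u\|_I+L\kappa.$$

Next, $e^{u(y)}$ is the posterior mean of $e^{v(\mu)}$ under $F_*$. Hence $|u-v|\le r(|\beta|+\kappa)+\varepsilon$ on $I$. As $r\le L$, the bracket in (12) is at most $C(\|u\|_I+L\kappa)$.

It remains to show that $(\tau/L)\|u\|_I\preceq\sigma_I+\sqrt{H(I)}$. There are two cases.

Suppose that $|(\log F_*)'|>1/L$ somewhere on $8I$. Then $T_*(30\ell I)\ge1/(2L)$, since otherwise $\log F_*$ would change by at least $15\ell$ across $30\ell I$. So $\tau/L\le2\sigma_I$, and the bound $\|u\|_I\le13\ell$ suffices.

Otherwise $|S_*|\le2/L$ on $7I$, so $M_*$ varies by a bounded factor there. By (9), $\nu_*(7I)\|u\|_I^2\preceq H(I)$. Then (10) gives $(\tau/L)^2\|u\|_I^2\preceq\sigma_I+H(I)$. This proves (12).

**Step 5. Likelihood and loss on a cell.** Let $\Omega$ be the event that

$$|N(I)-\nu(I)|\le C\ell\sqrt{\nu(I)+1}\quad\text{for every interval }I.$$

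Then $P(\Omega)\ge1-1/n$. Indeed, Bernstein's inequality and a union bound cover the intervals whose endpoints are among the $j/n$ quantiles of $m_0$. Any other interval lies between two of these, possibly empty, whose $\nu$-masses differ by at most 2.

Steps 5–7 are deterministic on $\Omega$. For any interval $I$ and any $\psi$ of bounded variation, integration by parts gives

$$\Big|\int_I\psi\,d(N-\nu)\Big|\lesssim\ell\sqrt{\nu(I)+1}\,\Big(\sup_I|\psi|+\mathrm{TV}_I(\psi)\Big). \tag{13}$$

On a long cell of length $L$, the factor $\ell\sqrt{\nu(I)+1}$ is at most $\tau/(\ell L)$.

For a cell $I$ and an admissible $F$, define

$$\Delta_F(I)=\int_I(M-M_*)-\int_Iu\,dN.$$

We claim that

$$\Delta_F(I)\ge\tfrac12H(I)-C\ell^{-1}\tau T_F(2I)-C\ell^C\sigma_I, \tag{14}$$

$$|\Delta_F(I)|+\int_I(u')^2\,d(N+\nu)\preceq H(I)+\tau T_F(2I)+\sigma_I. \tag{15}$$

Decompose

$$\Delta_F(I)=\int_IM_*(e^u-1-u)+\int_Iu(M_*-\nu)-\int_Iu\,d(N-\nu).$$

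The first term lies between $H(I)$ and $C\ell H(I)$. For the second, use

$$|M_*-\nu|\le2\sqrt{M_*}\,|\sqrt{M_*}-\sqrt\nu|+(\sqrt{M_*}-\sqrt\nu)^2$$

and $\int_I(\sqrt{M_*}-\sqrt\nu)^2\lesssim\sigma_I$. By Cauchy–Schwarz and (9), its absolute value is $\preceq\sqrt{H(I)\sigma_I}+\sigma_I$.

On a long cell, (12) and (13) bound the absolute value of the third term by

$$C\ell^{-1}\tau T_F(2I)+C\ell^C\big(\sigma_I+\sqrt{H(I)}\big).$$

A short cell consists of $O(\ell^7)$ windows. Applying (13), (8) and (9) on each of them bounds the third term by $C\ell^C\sqrt{H(I)+\sigma_I}$. The arithmetic–geometric mean inequality now gives (14) and the bound on $|\Delta_F(I)|$.

For the rest of (15), let $\psi$ equal $\|u\|_W^2$ on each window $W\subset I$. By (8), $(u')^2\preceq\psi+\varepsilon$. By (9), $\int_I\psi\,d\nu\preceq H(I)+\sigma_I$. It remains to replace $\nu$ by $N$.

On a short cell, use $N(W)\lesssim\nu(W)+\ell^2$ and $\psi\lesssim\ell^2$. On a long cell, note that each window average of $u^2$ is a value of $u^2$ in that window. Hence

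$$\sup_I\psi+\mathrm{TV}_I(\psi)\lesssim\ell\Big(\sup_I|u|+L\sup_I|u'|\Big),$$

and (12) and (13) complete the proof of (15).

**Step 6. Joining the fit to the comparison density.** Define the local error of the fit by

$$\mathcal E_j=\hat H(I_j)+\tau\hat T(I_j).$$

Given indices $a<b$, we construct $\tilde F=wF_*+(1-w)\hat F$. The weight $w\in[0,1]$ equals 1 on the cells strictly between $I_a$ and $I_b$, and vanishes outside $I_a\cup\dots\cup I_b$. We will show that

$$\tau T_{\tilde F}(I_j)+\tilde H(I_j)\preceq\mathcal E_{j-1}+\mathcal E_j+\mathcal E_{j+1}+\sigma_j,\qquad j\in\{a,b\}. \tag{16}$$

By symmetry, it suffices to treat $I=I_a$. Let it have midpoint $x_0$ and length $L$, and put

$$w_0(x)=\frac1{1+e^{-(x-x_0)/R}},\qquad R=\frac L{C\ell}.$$

Let $w=w_0$ on the middle half of $I$. Use a smooth cutoff to make $w=0$ on the first eighth of $I$ and $w=1$ on the last eighth. This changes $w_0$ and its first two derivatives negligibly, so

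$$R|w'|+R^2|w''|\lesssim w(1-w)+\varepsilon. \tag{17}$$

*The penalty.* We have $\log(\tilde F/\hat F)=\Theta(x,\hat v(x))$, where $\Theta(x,v)=\log q$ and $q=1-w(x)+w(x)e^{-v}$. Put $\pi=we^{-v}/q$. Then

$$\Theta_v=-\pi,\qquad\Theta_{vv}=\pi(1-\pi),\qquad\Theta_{xv}=-\frac{w'e^{-v}}{q^2},$$

$$\Theta_x=\frac{w'(e^{-v}-1)}q,\qquad\Theta_{xx}=\frac{w''(e^{-v}-1)}q-\Theta_x^2.$$

Observe that $w(1-w)e^{-v}/q^2=\pi(1-\pi)$ and $w(1-w)(e^{-v}-1)/q=\pi-w$, and that $|\pi-w|\le\min(1,|v|)$. For $|v|\le13\ell$, (17) therefore gives $|\Theta_{xv}|\lesssim1/R$ and $|\Theta_{xx}|\lesssim|v|/R^2$. By the chain rule,

$$T_{\tilde F}(I)\le\hat T(I)+|\hat v''|(I)+C\int_I\Big\{(\hat v')^2+\frac{|\hat v'|}R+\frac{|\hat v|}{R^2}\Big\}.$$

We have $\sup_I|\hat v'|\le2\sup_I|\hat v|/L+|\hat v''|(I)$. Integration by parts gives

$$\int_I(\hat v')^2\le13\ell\Big\{2\sup_I|\hat v'|+|\hat v''|(I)\Big\}.$$

Since $|\hat v''|\le\hat T+T_*$, it follows that

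$$T_{\tilde F}(I)\preceq\hat T(I)+T_*(I)+\sup_I|\hat v|/L.$$

Now (12) gives the penalty part of (16). We also get $T_{\tilde F}(\mathbb R)\preceq n$, so $\tilde F$ is admissible.

*The marginal.* Fix $y$ in a window $W\subset I$. We have

$$\tilde M-M_*=\phi*\{(1-w)(\hat F-F_*)\}.$$

The function $1-w_0$ is analytic and bounded by 1 on the strip $|\mathrm{Im}\,z|\le R$. So its Taylor coefficients at $y$ satisfy $|c_k|\le R^{-k}$.

Replacing $1-w$ by this Taylor polynomial of degree $d$ changes the convolution at $y$ negligibly. Indeed, the approximation error is negligible for $|\mu-y|\le r$. Elsewhere the polynomial is bounded by $e^{|\mu-y|}$, because $R\ge d$, and the Gaussian tail applies.

The moments $\gamma_k=\int(\mu-y)^k\phi(y-\mu)(\hat F-F_*)(\mu)\,d\mu$ have the generating function

$$\sum_k\gamma_kz^k/k!=e^{z^2/2}(\hat M-M_*)(y+z).$$

Apply Cauchy's estimate on the circle $|z|=\eta$. Since $L\ge\ell^6$, we have $\eta R\ge2d$, and so $\sum_{k\le d}k!/(\eta R)^k\le2$. Therefore

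$$|\tilde M(y)-M_*(y)|\lesssim\max_{|z|=\eta}|(\hat M-M_*)(y+z)|+\varepsilon. \tag{18}$$

Suppose that $\hat u(y)\le4$. Write $\hat M-M_*=M_*(e^{\hat u}-1)$. By (7) and (8), the right side of (18) is $\preceq M_*(y)\|\hat u\|_W+\varepsilon$. Hence, by (9),

$$(\sqrt{\tilde M}-\sqrt{M_*})^2(y)\le\frac{(\tilde M-M_*)^2}{M_*}(y)\preceq\hat H(W)/\delta+\varepsilon.$$

If instead $\hat u(y)>4$, then $\hat u\ge2$ on $W$ by (7), so $\hat H(W)\gtrsim\delta\hat M(y)$. The bound $(\sqrt{\tilde M}-\sqrt{M_*})^2(y)\lesssim\hat H(W)/\delta$ then follows from $\tilde M\le\hat M+M_*$.

Integrating over $I$ gives $\tilde H(I)\preceq\hat H(I)+1$, which completes (16).

**Step 7. Localization.** Assume that $I_a\cup\dots\cup I_b$ has length at most $n^2$, and insert this $\tilde F$ in (6). The first two terms of (6) equal $\sum_j\{\Delta_{\hat F}(I_j)-\Delta_{\tilde F}(I_j)\}$.

Recall that $w$ is constant on the outer eighths of $I_a$ and $I_b$, which are longer than $r$. So the terms with $j\notin[a,b]$ have a negligible sum, and $\Delta_{\tilde F}(I_j)$ is negligible for $a<j<b$. Hence

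$$\sum_{j=a}^b\Big\{\Delta_{\hat F}(I_j)+\frac\tau2\hat T(I_j)\Big\}\le3+\sum_{j\in\{a,b\}}\Big\{\Delta_{\tilde F}(I_j)+\frac\tau2T_{\tilde F}(I_j)\Big\}+\frac\tau2\sum_{a<j<b}T_*(I_j).$$

On the left, apply (14). For large $n$, the terms $C\ell^{-1}\tau\hat T(2I_j)$ are absorbed by the penalty, apart from contributions from $I_{a-1}$ and $I_{b+1}$. On the right, apply (15) and (16), noting that $T_{\tilde F}$ equals $\hat T$ or $T_*$ on every cell other than $I_a$ and $I_b$. For some $\Gamma=C\ell^C$, we obtain

$$\sum_{j=a}^b\mathcal E_j\le\Gamma\Big(\sum_{|j-a|\le1}\mathcal E_j+\sum_{|j-b|\le1}\mathcal E_j+\sum_{j=a}^b\sigma_j\Big). \tag{19}$$

Fix $j_0$, and put

$$U_k=\sum_{|j-j_0|\le3k}\mathcal E_j,\qquad k_*=\lceil10(\Gamma+1)\ell\rceil,\qquad\Sigma=\sum_{|j-j_0|\le3k_*}\sigma_j.$$

For $0\le k<k_*$, apply (19) with $a=j_0-3k-2$ and $b=j_0+3k+2$. The length condition holds because $(6k_*+1)n\le n^2$. We get $U_k\le\Gamma(U_{k+1}-U_k+\Sigma)$, that is,

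$$U_k\le\frac\Gamma{\Gamma+1}(U_{k+1}+\Sigma).$$

Also $U_{k_*}\le\hat H(\mathbb R)+\tau\hat T(\mathbb R)\le2n+n^3$. Iterating gives

$$\mathcal E_{j_0}=U_0\le n^{-10}U_{k_*}+\Gamma\Sigma\preceq\Sigma.$$

Define $\alpha_j=\sum_{|k-j|\le3k_*+1}(\sigma_k-1)$. Together with (11), we have shown that on $\Omega$,

$$\mathcal E_{j-1}+\mathcal E_j+\mathcal E_{j+1}+\sigma_j\preceq1+\alpha_j\ \text{ for all }j,\qquad\sum_j\alpha_j\preceq\tau J(f_*)+A_n(f_*). \tag{20}$$

**Step 8. Summation.** Note that $\hat u'=\hat S-S_*$, and let

$$Q_j=\int_{I_j}(\hat S-S_*)^2\,d(N+\nu).$$

On $\Omega$, (15) and (20) give $Q_j\preceq1+\alpha_j$. If $\alpha_j\le1$, then (12) and (20) also give $\sup_{I_j}|\hat S-S_*|\preceq1/\tau$. So in all cases

$$Q_j\preceq\alpha_j+\min\{1,\ (N+\nu)(I_j)/\tau^2\}.$$

Off $\Omega$, (7) gives $\sum_jQ_j\preceq n$. Take expectations and use Jensen's inequality. Since each cell is a union of unit bins, we obtain

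$$E\int(\hat S-S_*)^2\,d(N+\nu)\preceq1+\tau J(f_*)+A_n(f_*)+D(n/\tau^2). \tag{21}$$

It remains to remove the floor. Write $s_*=s_{f_*}$, so that $s_*-S_*=s_*\rho/M_*$. Integration by parts and (4) give

$$\int(s_*-S_*)^2\nu_*=\int\Big(\frac{\rho\nu_*}{\nu_*+\rho}\Big)'s_*=-\int\frac{\rho\nu_*}{\nu_*+\rho}\,ds_*\le\rho K(f_*)\le1.$$

Let $\Lambda=\{\nu>4\nu_*\}$. The integral of $(S_*-s_0)^2\nu$ over the complement of $\Lambda$ is therefore at most $2A_n(f_*)+8$.

On $\Lambda$, use $\nu(\Lambda)\le4B(\mathbb R)$ and $|S_*|\preceq1$. Since $s_0(y_1)=-E(Z_1\mid y_1)$, we also have

$$\int_\Lambda s_0^2\,\nu\le nE(Z_1^2;\ y_1\in\Lambda)\le4\ell\,\nu(\Lambda)+nE(Z_1^2;\ Z_1^2>4\ell)\preceq B(\mathbb R)+1.$$

Hence

$$\int(S_*-s_0)^2\nu\preceq1+A_n(f_*). \tag{22}$$

Finally, (5) and (7) give

$$|s_{\hat f_\tau}(y_i)-\hat S(y_i)|=|\hat S(y_i)|\,\rho/\hat\nu(y_i)\preceq n\rho.$$

Combining this with (21) and (22) yields

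$$R_n(\hat\mu_\tau,G_0)+nE\int(\hat S-s_0)^2m_0\preceq1+\tau J(f_*)+A_n(f_*)+D(n/\tau^2). \tag{23}$$

If $K(f_*)>n$, then (23) holds trivially. Its left side is always $\preceq n$, because $|\hat S|\preceq1$, $|s_{\hat f_\tau}(y_i)|\preceq1$ and $Es_0(y_1)^2\le1$. Taking the infimum over $f_*$ proves the theorem. ∎

### A.3 Proof of Theorem 2

It suffices to treat one rotation. We use the notation of A.2 with sample size $n_1$, so that $\hat S_\tau$ is the function $\hat S$. Let $e_\tau=\int(\hat S_\tau-s_0)^2m_0$.

Every $\tau\in[1,n]$ is within a bounded factor of a grid point, and $D(xs)\le xD(s)$ for $x\ge1$. By (23), some deterministic grid point $\tau_0$ therefore satisfies

$$nEe_{\tau_0}\preceq\inf_{1\le\tau\le n}V_n(\tau).$$

Condition on the first fold, and put

$$\xi_\tau=\hat S_\tau^2+2\hat S_\tau'-\hat S_{\tau_0}^2-2\hat S_{\tau_0}'.$$

Integration by parts gives $\int\xi_\tau m_0=e_\tau-e_{\tau_0}$, and (7) gives $|\xi_\tau|\preceq1$.

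To bound the variance, call a window *bad* if $|s_0|>\ell$ somewhere in it. The map $y\mapsto y+s_0(y)$ is nondecreasing. So if $Y\sim m_0$ lies in a bad window, then $|s_0(Y-1)|$ or $|s_0(Y+1)|$ exceeds $\ell-2$. For any Borel set $X$, a Gaussian change of measure and Cauchy–Schwarz give

$$P(Y\pm1\in X)\le\{e\,P(Y\in X)\}^{1/2}.$$

Also $s_0(Y)$ is a conditional mean of a standard normal variable, so $P(|s_0(Y)|>x)\le2e^{-x^2/2}$. The bad windows thus have negligible total probability.

On every other window, $m_0$ varies by a factor of at most $e$. The proof of (8) applies to the log ratio of the marginals of any two admissible functions. Its second inequality gives

$$\int(\hat S_\tau'-\hat S_{\tau_0}')^2m_0\preceq\int(\hat S_\tau-\hat S_{\tau_0})^2m_0+\varepsilon.$$

Hence $\int\xi_\tau^2m_0\preceq e_\tau+e_{\tau_0}+\varepsilon$.

Apply Bernstein's inequality and a union bound over the grid. With probability at least $1-1/n$, the average of each $\xi_\tau$ over the second fold is within $(e_\tau+e_{\tau_0})/3+C\ell^C/n$ of its mean. The average of $\xi_{\hat\tau}$ is nonpositive, so on this event

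$$e_{\hat\tau}\le2e_{\tau_0}+C\ell^C/n.$$

Off this event, $e_{\hat\tau}\preceq1$. By independence, the regret on the third fold is at most $nEe_{\hat\tau}$, and the result follows. ∎

### A.4 Proof of Theorem 3

In this subsection constants may depend on $p$.

**Step 1. Upper bound.** For $f_0\in\mathcal P_p(t)$ and $x\ge1$, we have $P(|y_1|>x)\lesssim x^{-p}$. Hence $D(s)\lesssim x+sx^{-p}$, and so $D(s)\lesssim s^{1/(p+1)}$ for $s\ge1$. The stated $\tau$ lies in $[1,n^{1/3}]$ and satisfies

$$\tau t=(n/\tau^2)^{1/(p+1)}=(nt^2)^{1/(p+3)}.$$

Apply Theorems 1 and 2 with $f=f_0$.

**Step 2. A family of priors.** If $p>0$, choose $\gamma\ge1$ so that $z^pe^{-\gamma z}\le1/3$ for all $z>0$. If $p=0$, take $\gamma=1$. Put $t_p=16\gamma$. With $l_h$ the centered Laplace density of scale $h$, define for $L\ge1$

$$f^L=(1-L^{-p})\,l_{1/\gamma}+L^{-p}\,l_{L/\gamma}.$$

By (4), $J(f^L)\le8\gamma$. When $p>0$, the mass of $f^L$ outside $[-x,x]$ is at most $\frac23x^{-p}$.

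Take $L=\lfloor(nt^2)^{1/(p+3)}\rfloor$, so that $L\le n^{1/(p+1)}$. Let $j$ range over the integers in $(L/2,L]$. On the intervals $[j-1,j]$, both $f^L$ and $\phi*f^L$ are of order $L^{-p-1}$.

Fix a nonzero smooth odd function $\psi$, supported in $(-1/2,1/2)$ and nonnegative on $(0,1/2)$. For $\omega_j\in\{0,1\}$, put

$$f_\omega=f^L+aL^{-p-1}\sum_j\omega_j\,\psi(\cdot-j+\tfrac12),\qquad a=a_0(L^{p+1}/n)^{1/2}\le a_0,$$

where $a_0$ is a small constant. The function $f_\omega/f^L-1$ is supported in $(0,L)$, and it and its first two derivatives are $O(a)$. Since $aL\le a_0t$, a small enough $a_0$ gives

$$J(f_\omega)\le8\gamma+CaL\le t,\qquad\tfrac12f^L\le f_\omega\le\tfrac32f^L.$$

Hence $f_\omega\in\mathcal P_p(t)$.

**Step 3. Assouad's argument.** Let $\omega$ and $\omega'$ differ only in coordinate $j$. The chi-squared divergence between the two priors is $O(a^2L^{-p-1})=O(a_0^2/n)$. For small $a_0$, the corresponding laws of $n-1$ observations are therefore within $1/2$ in total variation.

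We have $(\phi*\psi)(0)=0$ and $(\phi*\psi)(1/2)>0$. So $\log(m_{f_\omega}/m_{f_{\omega'}})$ vanishes at $j-1/2$ and has absolute value of order $a$ at $j$. By Cauchy–Schwarz,

$$\int_{j-1}^j(s_{f_\omega}-s_{f_{\omega'}})^2\gtrsim a^2.$$

For any estimator, write $\hat\mu_i=y_i+h_i(y_i)$, where the function $h_i$ depends on the other observations. Then

$$R_n(\hat\mu,f_\omega)\gtrsim L^{-p-1}\sum_i\sum_jE_\omega\int_{j-1}^j(h_i-s_{f_\omega})^2.$$

For each $i$ and $j$, the expectations at $\omega$ and $\omega'$ sum to at least a constant times $a^2$. Averaging over $\omega$ bounds the worst-case regret below by a constant times $L^{-p-1}nLa^2=a_0^2L$. ∎

### A.5 Proof of Theorem 4

Write $\nu=nm_0$.

**Step 1. The Bayes rule separates nearby observations.** The derivative of $y+s_0(y)$ is the posterior variance of $\mu$. Moreover,

$$E(e^{x(\mu-y)}\mid y)=e^{x^2/2}\,\frac{m_0(y+x)}{m_0(y)}\in\big[e^{x^2/2-b|x|},\ e^{x^2/2+b|x|}\big]\quad\text{for all }x.$$

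The laws whose moment generating functions obey these bounds form a weakly compact set. The variance is continuous on this set, and the set contains no point mass. So the posterior variance is at least some $v_b>0$.

**Step 2. Isolated pairs occur.** Let $\zeta>0$ be small. For $x\in\mathbb R$ and $i\ne k$, let $\mathcal A_{ik}(x)$ be the event that

$$y_i-x\in[-0.6,-0.5],\qquad y_k-x\in[0.5,0.6],\qquad\sum_{l\ne i,k}e^{-(y_l-x)^2/16}\le\zeta.$$

Suppose that $\nu(x)\le1$. Then $\nu(y)\le e^{b|y-x|}$ for all $y$. Choose $r_0=r_0(b,\zeta)$ so that

$$\int_{|z|>r_0}e^{b|z|-z^2/16}\,dz\le\zeta/4.$$

For large $n$, the probability that none of the other $n-2$ observations lies in $[x-r_0,x+r_0]$ is bounded below. Given that event, the sum defining $\mathcal A_{ik}(x)$ has mean at most $\zeta/2$. Markov's inequality and independence give

$$P(\mathcal A_{ik}(x))\ge c(b,\zeta)\,\nu(x)^2/n^2. \tag{24}$$

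**Step 3. KW merges an isolated pair.** Let $\hat\lambda$ now be $n$ times the KW estimator, and let $\hat\nu=\phi*\hat\lambda$. The optimality conditions (Lindsay, 1983) state that

$$\Psi(\theta)=\sum_l\frac{\phi(y_l-\theta)}{\hat\nu(y_l)}\le1\quad\text{for all }\theta,$$

with equality on the support of $\hat\lambda$. Taking $\theta=y_l$ shows that $\hat\nu(y_l)\ge\phi(0)$. The $l$th term of $\Psi$ is thus at most $e^{-(y_l-\theta)^2/2}$.

Work on $\mathcal A_{ik}(x)$, and translate so that $x=0$. For small $\zeta$, all other observations have $|y_l|\ge6$. For any $\theta$, the terms with $l\ne i,k$ and $|y_l|\ge2|\theta|$ sum to at most $\zeta$.

Consider a support point with $|\theta|>3$. The terms $i$ and $k$ sum to less than $1/4$. So the other terms with $|y_l|<2|\theta|$ sum to at least $1/2$. Multiply this inequality by $e^{-\theta^2/4}$, which for those terms is at most $e^{-y_l^2/16}$, and integrate against $\hat\lambda$. Each term of $\Psi$ has $\hat\lambda$-integral one, so

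$$\int_{|\theta|>3}e^{-\theta^2/4}\,d\hat\lambda(\theta)\le2\zeta.$$

Under the fitted posteriors at $y_i$ and $y_k$, the expectation of $(1+|\theta|)\mathbf 1\{|\theta|>3\}$ is therefore $O(\zeta)$.

Next, let $\Psi_2$ be the sum of the terms $i$ and $k$. It is at most 1 everywhere, and at least $1-\zeta$ at support points in $[-3,3]$. Moreover,

$$(\log\Psi_2)''\le-1+(y_k-y_i)^2/4\le-0.64.$$

Evaluating $\Psi_2$ midway between two such support points shows that they are within $O(\sqrt\zeta)$ of each other. Together with the previous paragraph, this gives

$$|\hat\mu_{{\rm KW},k}-\hat\mu_{{\rm KW},i}|\le C\sqrt\zeta.$$

**Step 4. Conclusion.** Choose $\zeta$ small enough that $C\sqrt\zeta\le v_b/2$. By Step 1, the two Bayes estimates differ by at least $v_b$. So on $\mathcal A_{ik}(x)$, the squared deviations from the Bayes rule at $i$ and $k$ sum to at least $v_b^2/8$.

For each $x$, at most one ordered pair $(i,k)$ satisfies $\mathcal A_{ik}(x)$. Each observation belongs to such a pair only for $x$ in a set of length at most $0.2$. Summing (24) over pairs and integrating over $\{\nu\le1\}$ proves the first claim.

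For the second, take the density $f^L$ of A.4 with $L=n^{1/(p+1)}$. It belongs to $\mathcal P_p(t_p)$, and its marginal score is bounded by $\gamma$. For $|y|\ge L$ and large $n$, we have $\nu(y)\asymp e^{-\gamma|y|/L}$. Hence $\int_{\{\nu\le1\}}\nu^2\ge c(p)L$. ∎
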